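# Long-Range Transitions Are Necessary: Separating Quantized Transition Diffusion from All Local Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Transition Diffusion (QTD) writes continuous data in binary and corrupts it by flipping bits. It was proposed on the grounds that local moves limit the efficiency of diffusion models. Its $\tilde O(d)$ bound on score evaluations has since been matched with Gaussian scores, which leaves open whether long-range transitions bring any real advantage. We prove that the advantage can be superpolynomial, over all local processes at once. We call a forward process *local* if it releases information gradually and stays within $O(d\ln d)$ nats of a process whose likelihood is unimodal in the clean point. This class contains anisotropic Gaussian diffusions, nonlinear drifts and Schrödinger bridges, nearest-neighbor, uniform and masked chains on quantized coordinates, and autoregression in any adaptive order. Assuming that one-way functions exist, we construct one smooth sub-Gaussian density on $\mathbb R^d$, with polynomial parameters, that has two properties. (1) A polynomial-size network computes its QTD score to a prescribed inverse-polynomial error, so QTD samples it with $O(d\ln^2 d)$ evaluations. (2) Every efficient model with a local forward process has reverse-process loss $\omega(\ln d)$, even if that process is designed with knowledge of the density. The proof rests on a sparse binary code that is invisible through bit flips, yet is determined up to a short list by every sufficiently peaked unimodal likelihood.

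## 1 Introduction

A diffusion model fixes a forward process that destroys data and trains a network to reverse it. The cost of generation is the number of network evaluations times the size of the network. Convergence theory bounds the first factor, on the assumption that an accurate score network is available (H. Chen et al., 2023; S. Chen et al., 2023). Whether a small accurate network exists depends on the forward process.

Huang et al. (2025) argued that the local adjacency structure of the Ornstein–Uhlenbeck (OU) process is an obstacle to efficiency. Their method, QTD, quantizes each coordinate and runs a random walk on the hypercube of binary digits. It reaches total variation (TV) error $\epsilon$ with $O(d\ln^2(d/\epsilon))$ score evaluations. They left the comparison between discrete and continuous scores open. Later work does not settle their thesis, for two reasons.

**(1) Evaluation counts show no advantage for QTD.** F. Chen et al. (2026) obtain $d\cdot\mathrm{polylog}(d/\epsilon)$ evaluations with ordinary Gaussian scores. Chen and Wang (2026) separate diffusion paradigms by a polynomial factor in evaluations, but uniform and Gaussian diffusion fall on the same side of that separation.

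**(2) Published hardness results concern particular processes.** Montanari and Vu (2025) give an easily sampled law whose isotropic Gaussian drift is intractable under a conjecture from statistical estimation. Song (2024) shows that Gaussian scores can be hard to learn from samples. Such results leave open that another schedule, ordering or drift would work, and these choices do change what is tractable (Ghio et al., 2024; Bhatt et al., 2026). To blame locality, one must rule out all of them together.

This paper does so. The target stores a hash $F(S)$ in the leading digits of its coordinates and the seed $S$ in later digits. A reverse process that fixes $F(S)$ while $S$ is still undecided can be rerun to produce a hash collision. We encode the two so that bit flips reveal the seed first, whereas every local process nearly fixes the hash first. The contributions are the following.

- We give a geometric definition of a local forward process. It allows arbitrary state spaces, non-Gaussian noise, adaptivity and dependence on the target (Definition 3.1, Lemma 3.2).
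- We construct a density that QTD generates in polynomial time and for which no local process can be efficiently reversed (Theorem 4.1). The lower bound allows arbitrary efficient reverse kernels.
- We prove that a single code can be hidden from bit flips and exposed by all peaked unimodal likelihoods (Lemmas 3.3 and 3.4). These lemmas are unconditional.

Several ingredients come from earlier work. Gupta et al. (2024) placed the input and output of a one-way function at different scales to prove hardness of posterior sampling. Obtaining collisions from residual entropy is standard in cryptography (Haitner et al., 2009; Alwen et al., 2009). Lemma 3.3 is a wiretap code in the sense of Wyner (1975). The counting step of Lemma 3.4 follows the construction of subspace-evasive sets from limited independence (Guruswami, 2011).

## 2 Preliminaries

All objects are sequences indexed by the dimension $d$, which is taken sufficiently large. A *network* is a Boolean circuit acting on finite-precision numbers. Appendix A lists the notation.

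**Problem setup.** We consider data
$$X=Z+\tau\xi\sim p_*,\qquad \xi\sim\mathcal N(0,I_d),$$
where $Z$ is independent of $\xi$ and takes finitely many values in $[-1,1]^d$, and $1<1/\tau\le\mathrm{poly}(d)$. We write $\Omega=[-2,2]^d$.

**Quantized transition diffusion.** QTD conditions $X$ on $[-L,L]^d$ and cuts each axis into $K=2L/l$ cells of width $l$. It writes each index $\lfloor (X_i+L)/l\rfloor$ in binary, which gives a law $q_*$ on $\{0,1\}^n$ with $n=d\log_2K$. Every bit then flips at unit rate, so at time $t$ it is wrong with probability $(1-e^{-2t})/2$.

For an initial law $q$, let $q_t$ be the law at time $t$. Its score is $v_{t,b}(y)=q_t(y^{\oplus b})/q_t(y)$, where $y^{\oplus b}$ is $y$ with bit $b$ flipped. This ratio always lies in $[\tanh t,\coth t]$. For $q=q_*$, the score entropy of an estimate $\hat v$ is
$$L_{\rm SE}(\hat v)=\int_0^T\sum_{b=1}^n\mathbb E_{q_{*,t}}D(v_{t,b}\,\|\,\hat v_{t,b})\,dt,\qquad D(v\|\hat v)=v\ln\frac v{\hat v}-v+\hat v .$$

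**General forward and reverse processes.** A *forward process* $P$ is a Markov chain $Y_0=X,Y_1,\dots,Y_N$ on standard Borel spaces, with $N\le\mathrm{poly}(d)$. Its kernels are defined for every starting point and may depend on $p_*$. A continuous-time process is represented by its values on a time grid. We let $Y_{N+1}$ be a constant.

A *model* consists of a forward process and reverse kernels $\hat P_j(dy_{j-1}\mid y_j)$. Its loss is
$$L_{\rm rev}=\sum_{j=1}^N\mathbb E\,\mathrm{KL}\big(P(Y_{j-1}\in\cdot\mid Y_j)\,\big\|\,\hat P_j(\cdot\mid Y_j)\big).$$
This is the excess variational training loss without the prior term. It is also the quantity that Girsanov and chain-rule analyses bound by score error plus discretization error.

The $j$-th *round trip* takes $z$, draws $Y_0\sim\mathcal N(z,\tau^2I)$, runs forward to $Y_j$, and applies $\hat P_j,\dots,\hat P_1$ to obtain $\hat X$. A model is *efficient* if randomized polynomial-size circuits can sample its round trips, read to $O(\ln d)$ binary places, within any prescribed inverse-polynomial TV error. This asks only that noising and generation both run in polynomial time.

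## 3 Local Processes and a Separating Density

This section defines locality, constructs the target, and states the two properties of its encoding.

### 3.1 Local Forward Processes

Start a forward process from $\mathcal N(z,\tau^2I)$, and let $u_j(y\mid z)$ be the density of $Y_j$. We call $z\mapsto u_j(y\mid z)$ a *likelihood*, and always use the positive continuous version from Lemma B.1.

A nonnegative function on $\mathbb R^d$ is *unimodal* if its superlevel sets are convex, or if it is a product $\prod_i u_i(z_i)$ of nonnegative univariate functions with this property. A process is unimodal if its likelihoods are unimodal for all $j$ and almost all $y$.

**Definition 3.1.** Fix a constant $c\ge1$ and put $\Gamma=d^{cd}$. A forward process $P$ is *$c$-local* if there are a unimodal process $U$, with the same data and state spaces, and Markov kernels $\rho_1,\dots,\rho_{N+1}$, such that with $P$-probability at least $1/2$,
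$$\frac{dP}{dU}\le\Gamma, \tag{L1}$$
$$\frac{U(dY_{j-1}\mid Y_j,Z)}{\rho_j(dY_{j-1}\mid Y_j)}\le\Gamma\quad\text{for all }1\le j\le N+1. \tag{L2}$$

Condition (L1) permits an arbitrary departure from unimodality of $cd\ln d$ nats. Condition (L2) says that neither the terminal state nor any one reverse step reveals more than $cd\ln d$ nats about $Z$. Some condition like (L2) is needed, because the process that erases everything in one step is reversed by any sampler for $p_*$.

**Lemma 3.2.** *The following processes are $c$-local. In (a)–(c), use a sufficiently fine grid of polynomial size.*

*(a) **Linear diffusions.** Any SDE $dY_t=A_tY_t\,dt+\Sigma_t\,dW_t$ with bounded measurable matrix coefficients, run until the negative Hessian $Q_t$ of its log-likelihood satisfies $Q_t\preceq I$.*

*(b) **Nonlinear drifts.** An SDE as in (a) with an added drift $\Sigma_tb_t(Y_t)$, where $\mathbb E\int\|b_t\|^2dt=O(d)$. This includes the Schrödinger bridge from $p_*$ to $\mathcal N(0,I)$ with Brownian reference on $[0,1]$. It also suffices to have $dY_t=b_t(Y_t)dt+dW_t$ with $\mathbb E\|b_t\|^2\le d^c$, observed on $[0,d^{-c}]$.*

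*(c) **Chains on quantized coordinates.** The state $Y_1$ lists the cells of the coordinates of $X$, clipped to $[-L,L]$, with $L\ge2$, $l\le\tau$ and $K\le\mathrm{poly}(d)$. Each coordinate then independently follows a nearest-neighbor chain with arbitrary rates, or is resampled from a fixed law, or is masked. Rates may depend on time. Rates and horizon are polynomially bounded, and from every start the terminal law is within TV distance $1/10$ of one fixed law.*

*(d) **Adaptive schemes.** The state $Y_1$ is a transcript of polynomially many adaptively chosen observations of $X$, and each later step forgets the last remaining one. The observations are of one of two kinds:*

- *Each names the part containing $X$ in a partition into polynomially many convex sets. Together they locate any $X\in\Omega$ in a set of $\ell_\infty$-diameter at most $\tau$.*
- *Each is $G_jX$ plus standard Gaussian noise, with $\|G_j\|\le1$ and $\sum_jG_j^\top G_j\succeq\tau^{-4}I$.*

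The proof is in Appendix C. Parts (a) and (c) cover the Gaussian, tridiagonal and dense adjacency structures that Huang et al. contrast with the hypercube, applied to each coordinate. Part (d) covers autoregression in any adaptive order and adaptive stochastic localization.

QTD itself satisfies (L2) with $U=P$, by the argument for (c). What it lacks is unimodality: a flip can change a leading digit and keep all later digits.

### 3.2 Two-Scale Encoding of the Data

Set
$$m=2^{640},\quad k=\lceil(16c+24)\log_2d\rceil,\quad B=mk,\quad \eta=2^{-k},\quad\gamma=2^{-B},\quad\tau=\gamma^3 .$$
Since $m$ is an absolute constant, $B=O(\ln d)$ and $1/\tau=\mathrm{poly}(d)$. We identify a $B$-bit string with the number in $[0,1)$ that has those binary digits. The construction uses four ingredients.

- A hash $F:\{0,1\}^{dB/4}\to\{0,1\}^d$ for which second preimages of random inputs are hard to find (Lemma B.2).
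- A map $\mathrm{code}:\{0,1\}^{B/4}\to\{0,1\}^B$ with minimum distance above $B/5$. A greedy choice gives one, because a Hamming ball of that radius has at most $2^{0.73B}$ points.
- The map $\mathrm{hot}:\mathbb Z_m^k\to\{0,1\}^B$, which writes each symbol as a block of $m$ bits with a single one at the position that the symbol names.
- A list $\mathcal R$ of $2^{6k}$ elements of $\mathbb Z_m^k$ and a map $\mathrm{Enc}:\{0,1\}^d\to(\mathbb Z_m^k)^d$, both fixed in Section 3.3.

> **Algorithm 1: The target density $p_*$**
> 1. Draw $S=(S_1,\dots,S_d)$ with independent uniform $S_i\in\{0,1\}^{B/4}$, and set $w=F(S)$.
> 2. Draw independent uniform $R_i\in\mathcal R$, and set $V_i=\mathrm{hot}(\mathrm{Enc}(w)_i+R_i)+\gamma\,\mathrm{code}(S_i)+\gamma^2/2$.
> 3. Draw independent $O_i\sim\mathrm{Bernoulli}(\mathbb EV_i)$, and set $Z=V-O$.
> 4. Return $X=Z+\tau\xi$.

Step 3 only centers the law. The first $B$ fractional digits of a coordinate are its *coarse digits*, and the next $B$ are its *fine digits*. Let $\mathrm{dec}$ decode the fine digits of every coordinate to the nearest codeword, so that $\mathrm{dec}(Z)=S$.

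### 3.3 Hiding and Exposing the Hash

A one-hot block has entropy $\log_2m$. It differs from the zero block in one bit, however, so after constant bit-flip noise it carries only $O(1)$ bits of information. The list $\mathcal R$ adds six random bits per block. That is enough to mask the noisy block, but it is a small fraction of $\log_2m$. The next two lemmas exploit this gap.

**Lemma 3.3 (Bit flips hide the hash).** *There is a list $\mathcal R$ with the following property. Fix any $e\in\mathbb Z_m^k$ and any flip probability in $[1/16,1/2]$. For $R$ uniform in $\mathcal R$ and $e'$ uniform in $\mathbb Z_m^k$, the noisy versions of $\mathrm{hot}(e+R)$ and $\mathrm{hot}(e')$ are within TV distance $\eta$.*

**Lemma 3.4 (Unimodal likelihoods expose the hash).** *There is a map $\mathrm{Enc}$, computed by a polynomial-size circuit, such that for every unimodal likelihood $u$ the set*
$$\mathcal L(u)=\Big\{F(\mathrm{dec}(z)):\ z\in\operatorname{supp}Z,\ \ u(z)\ge2^{dB/10}\int_\Omega u\Big\}$$
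*has fewer than $12md$ elements.*

Both lemmas are proved in Appendix D. The seed has $dB/4$ bits, so a likelihood can pass the threshold in Lemma 3.4 and still leave the seed undetermined.

Lemma 3.3 leads to a score network. Let $q^\circ$ be the law of the binary encoding when each $\xi_i$ is conditioned on $|\xi_i|<1/(2\gamma)$. Let $q^s$ be $q^\circ$ conditioned on $S=s$. Let $q'$ be $q^\circ$ with $\mathrm{Enc}(w)$ replaced by independent uniform symbols. Both $q^s$ and $q'$ are products over the $d$ coordinates, so each of their scores is a ratio of two sums of $K$ terms.

> **Algorithm 2: The score network $\hat v_t(y)$**
> 1. If $t<t_0:=\eta^{1/4}$, return $1$ for every bit.
> 2. If $(1-e^{-2t})/2\ge1/16$, return the score of $q'_t$ at $y$.
> 3. Otherwise compute $\hat s=\mathrm{dec}(y)$ and $\mathrm{Enc}(F(\hat s))$, and return the score of $q^{\hat s}_t$ at $y$.

The network evaluates $F$ and never inverts it.

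## 4 Theoretical Results

**General Assumptions.** Huang et al. analyze QTD under four conditions.

- **[A1]** $\mathbb E\|X\|^2\le m_0$.
- **[A2]** $\|\nabla^2\ln p_*\|\le H$.
- **[A3]** $\mathbb E\,e^{\langle\theta,X\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta\in\mathbb R^d$.
- **[A4]** The score network has small $L_{\rm SE}$.

For our density we prove all four. Our only hypothesis is the following.

- **[A5]** There is a one-way function secure against polynomial-size circuits.

**Theorem 4.1.** *Assume [A5], fix $c\ge1$, and let $\epsilon=d^{-c}$. The density $p_*$ of Algorithm 1 satisfies [A1]–[A3] with $m_0=\sigma^2=2d$ and $H=\mathrm{poly}(d)$, and the following hold.*

1. ***QTD is efficient.** Let $L\ge2$ and $l\le\gamma^4$ be powers of two with $K\le\mathrm{poly}(d)$, and let $T=\ln(n/\epsilon^2)$. Algorithm 2 has polynomial size and satisfies $L_{\rm SE}\le\epsilon^2/d$. With this network, truncated uniformization samples $p_*$ within TV distance $3\epsilon$, using $O(d\ln^2d)$ evaluations in expectation.*

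2. ***No local process can be efficiently reversed.** Every efficient model for $p_*$ with a $c$-local forward process has $L_{\rm rev}=\omega(\ln d)$. More precisely, every model with a $c$-local forward process has a round trip whose output $\hat S=\mathrm{dec}(\hat X)$, on input $Z$, satisfies*
$$\Pr\big[\hat S\ne S,\ F(\hat S)=F(S)\big]\ \ge\ \frac{e^{-8L_{\rm rev}}}{C\,N^3d} \tag{1}$$
*for an absolute constant $C$.*

The two parts are proved in Appendices E and F. Part 1 includes the quantization parameters of Huang et al., rounded to powers of two. In part 2 the density is fixed before the process is chosen. Inequality (1) uses no hardness assumption. If second preimages can be found only with probability $2^{-d^\beta}$, and the round trips are sampled exactly, it gives a loss of order at least $d^\beta$.

The lower bound translates into the usual score errors.

**Corollary 4.2.** *Assume [A5].*

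1. *Let $p_t$ be the OU evolution of $p_*$, let $h$ be a sufficiently small inverse polynomial with $1/h$ an integer, and let $t_j=jh$. Every polynomial-size network $\hat g$ has*
$$\sum_{j=1}^{1/h}h\,\mathbb E_{p_{t_j}}\|\hat g_{t_j}-\nabla\ln p_{t_j}\|^2=\omega(\ln d).$$
2. *For every chain in Lemma 3.2(c) with efficiently computable rates, every polynomial-size score network with polynomially bounded outputs has score entropy $\omega(\ln d)$.*

Convergence guarantees for these samplers need the score error to be below one. On $p_*$, the networks in Corollary 4.2 cannot meet that requirement, while a polynomial-size QTD network meets it with room to spare. Table 1 compares this result with earlier ones.

**Table 1.** Lower bounds and separations for forward processes.

| Result | Hard for | Easy for | Gap | Assumption |
|---|---|---|---|---|
| Gupta et al. (2024) | conditioning on a linear measurement | unconditional Gaussian diffusion | superpolynomial time | one-way functions |
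| Montanari and Vu (2025) | isotropic Gaussian diffusion | a direct sampler | superpolynomial time | conjectured estimation gap |
| Chen and Wang (2026) | masked diffusion | uniform and Gaussian diffusion | $\tilde\Omega(d)$ against $\tilde O(\sqrt d)$ queries | oracle model |
| This paper | all local processes | QTD | superpolynomial network size | one-way functions |

## 5 Conclusion and Limitation

There are smooth densities on which QTD can be reversed in polynomial time and no local process can. Changing the schedule, covariance, drift or generation order within Definition 3.1 does not help. Resampling whole coordinates does not help either. The useful long-range moves here are those that destroy coarse information while keeping fine information.

The result has several limitations. The density is a cryptographic construction aligned with the dyadic grid, and its polynomial exponents are very large. The theorem concerns the existence of accurate networks and says nothing about finding them by gradient descent. The lower bound is on the reverse-process loss. It cannot hold for the output law alone, since Algorithm 1 is itself an efficient sampler. Models that first apply a nonlocal encoder, such as Gaussian diffusion on binary digits, are outside its scope. Finally, we do not claim that QTD is the better choice for every target.

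## A Notation Summary

| Symbol | Meaning |
|---|---|
| $m,\ k,\ B=mk$ | block length, blocks per coordinate, digits per scale |
| $\gamma=2^{-B},\ \tau=\gamma^3,\ \eta=2^{-k}$ | coarse resolution, smoothing width, error per coordinate |
| $S,\ F(S)$ | seed of $dB/4$ bits, hash of $d$ bits |
| $P,\ U,\ \hat P$ | forward process, unimodal reference, learned reverse process |
| $\Gamma=d^{cd}$ | slack in Definition 3.1, with $\log_2\Gamma\le dB/1000$ |
| $\varphi_\tau$ | density of $\mathcal N(0,\tau^2I)$ |

## B Technical Lemmas

**Lemma B.1.** *Likelihoods have positive continuous versions that satisfy*
$$u(z+h)+u(z-h)\ge2e^{-\|h\|^2/(2\tau^2)}u(z)\qquad\text{for all }z,h. \tag{2}$$

*Proof.* Start the process from $X\sim\mathcal N(0,I)$. Let $\nu_j$ be the law of $Y_j$, and let $\Pi_j(dx\mid y)$ be the conditional law of $X$. From the start $\mathcal N(z,\tau^2I)$, the $\nu_j$-density of $Y_j$ is
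$$u_j(y\mid z)=\int\frac{\varphi_\tau(x-z)}{\varphi_1(x)}\,\Pi_j(dx\mid y).$$
Since $\tau<1$, the integrand is bounded, locally uniformly in $z$. Hence $u_j$ is finite, positive and continuous in $z$. Inequality (2) follows from
$$\varphi_\tau(x-h)+\varphi_\tau(x+h)=2\varphi_\tau(x)\,e^{-\|h\|^2/(2\tau^2)}\cosh(\langle x,h\rangle/\tau^2).\qquad\square$$

Changing the dominating measure multiplies a likelihood by a function of $y$ alone, which does not affect unimodality.

**Lemma B.2.** *Under [A5] there is $F:\{0,1\}^{dB/4}\to\{0,1\}^d$, computed by a polynomial-size circuit, with the following property. Given uniform $S$, every randomized polynomial-size circuit finds $S'\neq S$ with $F(S')=F(S)$ with probability $d^{-\omega(1)}$.*

*Proof.* One-way functions imply universal one-way hash functions $h_{\rm key}$ (Naor and Yung, 1989; Rompel, 1990). For these, if $x$ is chosen independently of a uniform key, no efficient adversary given both finds $x'\ne x$ with $h_{\rm key}(x')=h_{\rm key}(x)$, except with negligible probability. With security parameter $\lambda$, tree composition handles any polynomial input length $\ell$ with key and output lengths at most $\lambda^{C_0}\log\ell$, for a fixed $C_0$ (Naor and Yung, 1989; Bellare and Rogaway, 1997).

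Take $\lambda$ to be a small power of $d$. Parse $S$ as $({\rm key},x)$, and set $F(S)=({\rm key},h_{\rm key}(x))$, padded to $d$ bits. A second preimage has the same key, so it is a collision for $x$. $\square$

**Lemma B.3** (Huang et al., 2025, Lemma 3.2 and Appendix F; see also Chen and Ying, 2024). *Let $T\ge1$ and $0<\delta<1$. Truncated uniformization, run from the uniform law at time $T$ back to time $\delta$, uses $O(n(T+\ln(1/\delta)))$ score evaluations in expectation. Its output law $\hat q$ satisfies $\mathrm{KL}(q_{*,\delta}\|\hat q)\le ne^{-T}+TL_{\rm SE}$. Moreover, $\mathrm{TV}(q_*,q_{*,\delta})\le n\delta$.*

We also use two consequences of Markov's inequality. For probability measures $\mu,\nu$ and $a>0$,
$$\mu\Big(\frac{d\nu}{d\mu}>a\Big)\le\frac1a,\qquad \mu\Big(\ln\frac{d\mu}{d\nu}>a\Big)\le\frac{\mathrm{KL}(\mu\|\nu)+1}{a}. \tag{3}$$
The second holds because the negative part of $\ln(d\mu/d\nu)$ has $\mu$-expectation at most $1/e$. Throughout, a ratio of measures means the ratio of their densities with respect to a common dominating measure.

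## C Proof of Lemma 3.2

We take $U=P$ except in (b).

**(a)** After an invertible linear change of variables, $Y_t$ is $X$ plus Gaussian noise with a continuous, nondecreasing covariance $C_t$. The likelihood is therefore log-concave, and $Q_t=(\tau^2I+C_t)^{-1}$.

Take any grid on whose steps $Q_t$ drops by at most $I$. Since $\operatorname{tr}Q_0=d/\tau^2$, there is such a grid with at most $d/\tau^2+1$ steps. Write $Q_j$ for the grid values and put $Q_{N+1}=0$.

Let $\rho_j$ be the reverse kernel of the process started from $\mathcal N(0,\tau^2I)$. Given $Z=z$, the two kernels in (L2) are translates of one Gaussian. Their log-ratio has law $\mathcal N(\Delta/2,\Delta)$, where the chain rule for KL gives $\Delta=z^\top(Q_{j-1}-Q_j)z\le d$. Hence (L2) fails with probability at most
$$(N+1)\exp\Big(-\frac{(cd\ln d-d/2)^2}{2d}\Big)\le\Gamma^{-2}. \tag{4}$$

**(b)** Let $U$ be the process without the added drift. Girsanov's theorem gives $\mathrm{KL}(P\|U)=O(d)$, so by (3) condition (L1) fails with probability $o(1)$. By (4), the $P$-probability that (L1) holds and (L2) fails is at most $1/\Gamma$.

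The KL cost of the Schrödinger bridge is at most that of the independent coupling of its endpoints, which is $\mathbb E\|X\|^2/2\le d$.

For the last claim, $\mathrm{KL}(P\|U)\le1/2$, and only the step $j=N+1$ needs a new argument. Take $\rho_{N+1}$ uniform on $\Omega$. With probability $1-o(1)$ we have $Y_N\in\Omega$, and the ratio is then at most $4^d(2\pi d^{-c})^{-d/2}\le\Gamma$.

**(c)** In one coordinate, let $f(x)$ be the probability of reaching a given state from cell $x$. For resampling and masking, $f$ is a constant plus a nonnegative multiple of the indicator of one cell, so it is unimodal.

For a nearest-neighbor chain, $f$ is obtained from the indicator of one cell by a limit of elementary operations. Each replaces one value $f(x)$ by a convex combination of $f(x)$ and one neighboring value. This preserves unimodality, because the new sequence samples the piecewise linear interpolant of $f$ at nondecreasing points.

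Quantization is monotone, and one-dimensional Gaussian convolution preserves unimodality (Ibragimov, 1956). That theorem extends to bounded functions by truncation. The likelihood is thus a product of univariate unimodal functions.

It remains to check (L2).

- For $j=1$, let $\rho_1$ be uniform on the cell. With probability $1-o(1)$ the cell is not a boundary cell, and the ratio is at most $\prod_ie^{|\xi_i|+1/2}\le\Gamma$.
- For $2\le j\le N$, choose the grid so that, with probability at least $0.9$, no step contains two jumps. Let $\rho_j$ be uniform on the polynomially many states that differ from $Y_j$ in at most one coordinate. The ratio is then at most $\mathrm{poly}(d)$.
- For $j=N+1$, use the fixed law. The ratio exceeds $\Gamma$ with probability at most $0.1/(1-1/\Gamma)$.

**(d)** For convex partitions, the likelihood is the Gaussian convolution of the indicator of a convex set, so it is log-concave (Prékopa, 1973). Let $\rho_j$ choose the next answer uniformly, and let $\rho_1$ be uniform on the final convex set. The bounds from (c) apply.

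For Gaussian observations, the likelihood is again log-concave. Given $z$ and past observations of total precision $Q$, the point $X$ is Gaussian with covariance $C=(\tau^{-2}I+Q)^{-1}$. Its mean depends on $z$ through $\tau^{-2}Cz$, a vector of norm at most $\sqrt d$. Take $\rho_j$ as in (a). Then $\Delta\le d$ for each observation. For the step that reveals $X$, we have $\Delta=\tau^{-4}z^\top Cz\le d$. So (4) applies. $\square$

## D Proofs of Lemmas 3.3 and 3.4

### D.1 Proof of Lemma 3.3

By data processing it suffices to treat flip probability $p=1/16$. Let $W_e$ be the law of the noisy version of $\mathrm{hot}(e)$, and let $\bar W=\mathbb E_eW_e$. Let $W_\varnothing$ be the law of the noisy zero string. Since $\mathrm{hot}(e)$ has exactly $k$ ones,
$$\sum_y\frac{W_e(y)^2}{W_\varnothing(y)}=\Big(\frac{(1-p)^2}{p}+\frac{p^2}{1-p}\Big)^k\le16^k .$$
Draw the $64^k$ entries of $\mathcal R$ independently and uniformly. Two applications of Cauchy–Schwarz give
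$$\mathbb E\,\Big\|64^{-k}\sum_{r\in\mathcal R}W_r-\bar W\Big\|_1\le\sum_y\sqrt{64^{-k}\,\mathbb E_eW_e(y)^2}\le\sqrt{16^k/64^k}=\eta .$$
Fix a list that attains this bound. Adding $e$ permutes the bits within each block. This permutation commutes with the noise and fixes $\bar W$, so the bound holds for every $e$. $\square$

### D.2 Proof of Lemma 3.4

The *coarse points* of $w\in\{0,1\}^d$ are the vectors $a\in[-1,1]^d$ of the form
$$a_i=\mathrm{hot}(\mathrm{Enc}(w)_i+r_i)-o_i,\qquad r_i\in\mathcal R,\quad o_i\in\{0,1\}.$$
Every $z\in\operatorname{supp}Z$ is within $\ell_\infty$-distance $\gamma$ of a coarse point of $F(\mathrm{dec}(z))$.

A *cross* is a set
$$\mathcal H(A,\beta)=\Big\{a:\ \prod_{i=1}^d\big(|(Aa-\beta)_i|+\gamma\big)\le2^{-dB/40}\Big\},$$
where $A$ is lower triangular with unit diagonal, and all entries of $A$ and $\beta$ are multiples of $\gamma^2$ of magnitude at most $\gamma^{-2}$. There are at most $(3\gamma^{-4})^{d^2}\le2^{5Bd^2}$ crosses. Lemma 3.4 is an immediate consequence of the next two lemmas.

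**Lemma D.1.** *For every unimodal likelihood $u$ there is one cross with the following property. If $z,a\in[-1,1]^d$, $\|a-z\|_\infty\le\gamma$ and $u(z)\ge2^{dB/10}\int_\Omega u$, then $a$ lies in the cross.*

*Proof.* Write $\Theta=2^{dB/10}$ and normalize $\int_\Omega u=1$. Call $z\in[-1,1]^d$ *high* if $u(z)\ge\Theta$. We may assume that a high point exists.

*Case 1: $u=\prod_iu_i$.* Normalize $\int_{-2}^2u_i=1$, and let $\beta_i$ maximize $u_i$ on $[-2,2]$. For a high point $z$, put $x_i=1/u_i(z_i)$, so that $\prod_ix_i\le1/\Theta$.

Unimodality gives $u_i\ge u_i(z_i)$ between $z_i$ and $\beta_i$. Hence $|z_i-\beta_i|\le\min(x_i,3)\le3x_i^{1/3}$. Integrating (2) along the $i$-th axis over $|h|\le\tau$ gives $x_i\ge\tau$, that is, $\gamma\le x_i^{1/3}$. Round $\beta_i$ to a multiple $\beta_i'$ of $\gamma^2$. Then
$$|a_i-\beta_i'|+\gamma\le|z_i-\beta_i|+3\gamma\le6x_i^{1/3}.$$
The product of these terms is at most $6^d\Theta^{-1/3}\le2^{-dB/40}$, so $a\in\mathcal H(I,\beta')$.

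*Case 2: $u$ has convex superlevel sets.* The convex set $\mathcal C=\Omega\cap\{u\ge e^{-d/2}\Theta\}$ contains all high points and has volume at most $e^{d/2}/\Theta$.

Let $z$ be high. By (2), for every $h\in[-\tau,\tau]^d$ at least one of $z\pm h$ lies in $\mathcal C$. So $\mathcal C$ contains at least half of a cube of side $2\tau$. A slab of width $\omega$ contains at most a fraction $\omega\sqrt d/(2\tau)$ of that cube, as one sees by integrating along the axis closest to its normal. Thus $\mathcal C$ has width at least $\tau/\sqrt d$ in every direction.

John's theorem (1948) gives a point $x_0$ and a centered ellipsoid $E$ with $x_0+E/d\subseteq\overline{\mathcal C}\subseteq x_0+E$. The unit ball has volume at least $d^{-d/2}$. The semi-axes of $E$ therefore satisfy
$$\frac{\tau}{2\sqrt d}\le\lambda_i\le2d^{3/2},\qquad\prod_i\lambda_i\le d^{3d/2}e^{d/2}/\Theta .$$
Let $E'$ have the same axes as $E$, with semi-axes $\lambda_i'=2\max(\lambda_i,\gamma\sqrt d)$. Every $a$ within $\ell_\infty$-distance $\gamma$ of a high point lies in $x_0+E'$. Since $\gamma=\tau^{1/3}$, the two bounds on $\lambda_i$ give $\lambda_i'\le4d\lambda_i^{1/3}$. Hence
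$$\prod_i\lambda_i'\le(5d^{3/2})^d\,\Theta^{-1/3}.$$

By the Cholesky factorization, $E'$ is the image of the unit ball under a lower triangular matrix $G$ with positive diagonal. We have $\prod_iG_{ii}=\prod_i\lambda_i'$. Each $G_{ii}$ is an eigenvalue of $G$, so it lies between the extreme singular values, and thus in $[2\gamma\sqrt d,\,4d^{3/2}]$.

Put $A=\operatorname{diag}(G)\,G^{-1}$ and $\beta=Ax_0$. Then $A$ is lower triangular with unit diagonal, and $|(Aa-\beta)_i|\le G_{ii}$ on $x_0+E'$. Also $\|A\|\le2d/\gamma$ and $\|\beta\|\le4d^{3/2}/\gamma$, and both bounds are below $\gamma^{-2}$.

Round all entries toward zero to multiples of $\gamma^2$. For $a\in[-1,1]^d$ this changes $(Aa-\beta)_i$ by at most $d\gamma^2\le\gamma$. After rounding,
$$\prod_i\big(|(Aa-\beta)_i|+\gamma\big)\le\prod_i2G_{ii}\le(10d^{3/2})^d\,2^{-dB/30}\le2^{-dB/40}.\qquad\square$$

**Lemma D.2.** *There is a map $\mathrm{Enc}$, computed by a polynomial-size circuit, such that every cross contains coarse points of fewer than $J=12md$ values of $w$.*

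*Proof.* Let $\alpha=(\log_2m)/m$, and let $e$ be uniform in $\mathbb Z_m^k$. For $0\le b\le k$, a dyadic interval of length $2^{-bm}$ contains $\mathrm{hot}(e)$ with probability at most $m^{-b}$. An interval of length $x\in[\gamma,1]$ is covered by two such intervals, where $b$ is the largest integer with $2^{-bm}\ge x$. It therefore has probability at most $2m^{-b}\le2mx^\alpha$. This bound is trivial for $x>1$.

For any real $\theta$, the variable $W=|\mathrm{hot}(e)-\theta|+\gamma$ thus satisfies $\Pr[W\le x]\le4mx^\alpha$ for all $x>0$. Consequently
$$\mathbb E\,W^{-\alpha/2}\le\int_0^\infty\min(1,4m/y^2)\,dy=4\sqrt m. \tag{5}$$

Let $\mathrm{Enc}$ be a uniformly random polynomial of degree below $J$ over the field with $m^{kd}$ elements. Identify field elements with $(\mathbb Z_m^k)^d$ through their bits, and embed $\{0,1\}^d$ in the field. Any $J$ values of $\mathrm{Enc}$ at distinct inputs are independent and uniform.

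Fix a cross, a value $w$, and a choice of $(r,o)$. The corresponding coarse point $a$ has independent coordinates, each a translate of $\mathrm{hot}(e)$. Since $A$ is unit lower triangular, $(Aa-\beta)_i$ is $a_i$ minus a function of $a_1,\dots,a_{i-1}$. Apply (5) conditionally for $i=d,\dots,1$, and then Markov's inequality:
$$\Pr[a\in\mathcal H(A,\beta)]\le(4\sqrt m)^d\,2^{-\alpha dB/80}=(4\sqrt m)^d\,2^{-8dk}.$$
There are $2^{6dk+d}$ choices of $(r,o)$. For large $d$, the cross therefore contains a coarse point of $w$ with probability at most $2^{-dk}$.

By $J$-wise independence, this happens for $J$ different values of $w$ with probability at most $(2^d2^{-dk})^J\le2^{-dkJ/2}=2^{-6Bd^2}$. A union bound over the at most $2^{5Bd^2}$ crosses shows that a suitable polynomial exists. $\square$

## E Proof of Theorem 4.1, Part 1

**Regularity.** The vector $Z$ is centered and lies in $[-1,1]^d$. This gives [A1], and Hoeffding's lemma gives [A3] with $\sigma^2=d+\tau^2\le2d$. The identity
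$$\nabla^2\ln p_*(x)=-\tau^{-2}I+\tau^{-4}\operatorname{Cov}(Z\mid X=x)$$
gives [A2] with $H=d\tau^{-4}$.

**Structure of the digits.** By Chebyshev's inequality, some $|\xi_i|$ is at least $1/(2\gamma)$ with probability at most $4d\gamma^2$. Outside this event, $X\in[-L,L]^d$. Hence $\mathrm{TV}(q_*,q^\circ)\le8d\gamma^2\le d\eta$.

Under $q^\circ$ the noise causes no carry, since $\gamma^2/2+\tau\xi_i\in(0,\gamma^2)$. Because $L$ and $l$ are powers of two, the bits of coordinate $i$ form four groups:

- integer digits determined by $O_i$;
- the coarse digits $\mathrm{hot}(\mathrm{Enc}(w)_i+R_i)$;
- the fine digits $\mathrm{code}(S_i)$;
- trailing digits determined by $\xi_i$.

Given $S$, all these groups are independent.

**Error at a time $t\ge t_0$.** Put $\kappa=\coth t_0\le2/t_0$. All true and estimated scores lie in $[1/\kappa,\kappa]$. For a law $\mu$ on the hypercube, define
$$\Delta_b(\mu)=\sum_y\big|\mu(y^{\oplus b})-\hat v_{t,b}(y)\,\mu(y)\big| .$$
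This is the mean absolute error of $\hat v_{t,b}$ as a score for $\mu$. It is convex in $\mu$, and $|\Delta_b(\mu)-\Delta_b(\mu')|\le4\kappa\,\mathrm{TV}(\mu,\mu')$.

Suppose the flip probability is at least $1/16$. Then $\Delta_b(q_t')=0$. Applying Lemma 3.3 to each coordinate, conditionally on $S$, gives $\mathrm{TV}(q_t^\circ,q_t')\le d\eta$. So $\Delta_b(q_{*,t})\le8\kappa d\eta$.

Suppose the flip probability is below $1/16$. A coordinate decodes correctly unless more than $B/10$ of its fine digits flip. By Hoeffding's inequality, this has probability at most $e^{-2B(1/10-1/16)^2}\le\eta$. The summand of $\Delta_b(q_t^s)$ vanishes when $\mathrm{dec}(y)=s$, and is at most $\kappa q_t^s(y)$ otherwise. Thus $\Delta_b(q_t^s)\le\kappa d\eta$ for every $s$. Convexity gives the same bound for $q^\circ_t$, so again $\Delta_b(q_{*,t})\le8\kappa d\eta$.

**Total loss.** For $t\ge t_0$ we use $D(v\|\hat v)\le(v-\hat v)^2/\hat v\le\kappa^2|v-\hat v|$. For $t<t_0$, the identity $\mathbb Ev=1$ gives $\mathbb E D(v\|1)=\mathbb E[v\ln v]\le\ln(2/t)$. Therefore
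$$L_{\rm SE}\le8nT\kappa^3d\eta+n\int_0^{t_0}\ln\frac2t\,dt\le64\,nTd\,\eta^{1/4}+2n\,\eta^{1/8}\le\frac{\epsilon^2}{2d}.$$
The last step uses $\eta^{1/8}\le d^{-2c-3}$, $n=O(d\ln d)$ and $T=O(\ln d)$.

**Network size.** The law of coordinate $i$ under $q^s$ depends only on $i$, $s_i$ and $\mathrm{Enc}(F(s))_i$. There are polynomially many such laws, each a table of $K$ numbers. We hardwire these tables and those of $q'$. Decoding searches $2^{B/4}=\mathrm{poly}(d)$ codewords per coordinate.

For $t\ge t_0$, all one-coordinate transition probabilities are at least $2^{-O(\ln^2d)}$. Working with $d$ binary places therefore changes the loss by less than $\epsilon^2/(2d)$.

**Sampling.** Apply Lemma B.3 with $\delta=\epsilon/n$. Pinsker's inequality gives $\mathrm{TV}(q_*,\hat q)\le2\epsilon$, with $O(d\ln^2d)$ expected evaluations.

QTD then outputs a uniform point of the sampled cell. Averaging a univariate Gaussian of variance $\tau^2$ over cells of width $l$ moves it by at most $l/\tau$ in TV. So $p_*$ is within $dl/\tau+4d\gamma^2\le\epsilon$ of the histogram of $q_*$. The total error is at most $3\epsilon$. $\square$

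## F Proofs of Theorem 4.1, Part 2, and Corollary 4.2

### F.1 The Hash Is Nearly Fixed Before the Seed

Let $u_j$ be the likelihoods of the reference process $U$, and put $\mathcal L_j(y)=\mathcal L(u_j(y\mid\cdot))$. Let $\pi_j(s\mid y)=P(S=s\mid Y_j=y)$. Define the event
$$\mathcal A_j=\big\{F(S)\in\mathcal L_j(Y_j),\ \ |\mathcal L_j(Y_j)|<J,\ \ \pi_j(S\mid Y_j)<1/\Gamma,\ \ \mathrm{dec}(Y_0)=S\big\}.$$

**Lemma F.1.** *If $P$ is $c$-local, then $P(\mathcal A_1\cup\dots\cup\mathcal A_N)\ge1/2-o(1)$.*

*Proof.* Let $\bar u_j(y)=\mathbb E_Z\,u_j(y\mid Z)$, and define
$$\iota_j=\log_2\frac{u_j(Y_j\mid Z)}{\bar u_j(Y_j)},\qquad\iota_{N+1}=0 .$$
Let $\mathcal G$ be the event that (L1) and (L2) hold and $\|\xi\|\le1/(4\gamma)$. Then $P(\mathcal G)\ge1/2-o(1)$. By (L1), $P(\mathcal G\cap\mathcal B)\le\Gamma\,U(\mathcal B)$ for every event $\mathcal B$.

On $\mathcal G$ we have $\mathrm{dec}(Y_0)=S$. Distinct values of $Z$ are at distance at least $\gamma^2$. So on $\mathcal G$, every other value $z'$ satisfies
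$$\varphi_\tau(X-z')\le e^{-1/(4\gamma^2)}\varphi_\tau(X-Z)\le2^{-dB/4}\varphi_\tau(X-Z).$$
Each value of $Z$ has probability at most $2^{-dB/4}$, since it determines $S$. Hence $\iota_0\ge dB/4-1$ on $\mathcal G$.

For each $j$, each of the following events has $U$-probability at most $\Gamma^{-2}$:

1. $\rho_j(dY_{j-1}\mid Y_j)>\Gamma^2\,U(dY_{j-1}\mid Y_j)$;
2. $\int_\Omega u_j(Y_j\mid z)\,dz>4^d\,\Gamma^2\,\bar u_j(Y_j)$;
3. $\iota_j\le dB/5$ and $\pi_j(S\mid Y_j)\ge1/\Gamma$.

The first two bounds follow from (3). For the third, note that for each $y$ at most $\Gamma$ seeds have $\pi_j(s\mid y)\ge1/\Gamma$. On $\{\iota_j\le dB/5\}$, the $U$-law of $(Z,Y_j)$ is at most $2^{dB/5}$ times the product of its marginals. The probability is therefore at most $2^{dB/5}\,\Gamma\,2^{-dB/4}\le\Gamma^{-2}$.

Remove all these events from $\mathcal G$, together with the $U$-null event that some likelihood is not unimodal. This costs $P$-probability at most $3(N+1)/\Gamma=o(1)$. On what remains, Bayes' rule and the Markov property give
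$$2^{\iota_{j-1}-\iota_j}=\frac{U(dY_{j-1}\mid Y_j,Z)}{U(dY_{j-1}\mid Y_j)}\le\Gamma^3\le2^{0.003\,dB},$$
where we used (L2) and the absence of event 1.

Let $j$ be the largest index with $\iota_j\ge dB/8$. Then $j\le N$ and $\iota_j\le dB/8+0.003\,dB\le dB/5$. In particular $j\ge1$. The absence of event 3 gives $\pi_j(S\mid Y_j)<1/\Gamma$. The absence of event 2 gives
$$u_j(Y_j\mid Z)\ge2^{dB/8}\,4^{-d}\,\Gamma^{-2}\int_\Omega u_j(Y_j\mid z)\,dz\ge2^{dB/10}\int_\Omega u_j(Y_j\mid z)\,dz .$$
So $F(S)\in\mathcal L_j(Y_j)$, and this list has fewer than $J$ elements by Lemma 3.4. Thus $\mathcal A_j$ holds. $\square$

### F.2 From a Reverse Model to a Collision

We may assume $L_{\rm rev}<\infty$. Let $\hat P$ be the law of the path generated by the reverse kernels from the true law of $Y_N$. The reversal of $P$ is Markov, so the chain rule gives $\mathrm{KL}(P\|\hat P)=L_{\rm rev}$ on paths $(Y_0,\dots,Y_N)$.

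Put $M=e^{8(L_{\rm rev}+1)}$. Let $\mathcal D$ be the event that
$$\frac{dP}{d\hat P}\le M\qquad\text{and}\qquad\frac{\hat P(dY_j)}{P(dY_j)}\le16N\quad\text{for all }1\le j\le N .$$
By (3), $P(\mathcal D^c)\le1/8+1/16$. By Lemma F.1, there is a fixed index $j$ with $P(\mathcal A_j\cap\mathcal D)\ge1/(4N)$.

Let $\hat\pi(s\mid y)$ be the probability that the reverse kernels, started from $Y_j=y$, produce a point that decodes to $s$. Define
$$\mu_y(s)=P(\mathcal A_j\cap\mathcal D,\ S=s\mid Y_j=y),\qquad|\mu_y|=\sum_s\mu_y(s).$$
For $P$-almost every $y$, the following hold.

- The support of $\mu_y$ has fewer than $J$ distinct hashes, and $\mu_y(s)\le1/\Gamma$. Both come from the definition of $\mathcal A_j$.
- $\mu_y(s)\le\pi_j(s\mid y)$.
- $\mu_y(s)\le16NM\,\hat\pi(s\mid y)$.

For the last claim, $\mathrm{dec}(Y_0)=S$ and $dP\le M\,d\hat P$ on $\mathcal A_j\cap\mathcal D$. Hence
$$\mu_y(s)\,P(Y_j\in dy)\le M\,\hat\pi(s\mid y)\,\hat P(Y_j\in dy),$$
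and the ratio of the two marginals is at most $16N$ wherever $\mu_y\ne0$.

In the $j$-th round trip, $S$ and $\hat S$ are independent given $Y_j$. With $y$ distributed as $Y_j$ under $P$,
$$\begin{aligned}
\Pr[\hat S\ne S,\ F(\hat S)=F(S)]
&=\mathbb E_y\sum_{s\ne s',\,F(s)=F(s')}\pi_j(s\mid y)\,\hat\pi(s'\mid y)\\
&\ge\frac1{16NM}\,\mathbb E_y\Big[\sum_w\mu_y\big(F^{-1}(w)\big)^2-\sum_s\mu_y(s)^2\Big]\\
&\ge\frac1{16NM}\Big(\frac{\mathbb E_y|\mu_y|^2}{J}-\frac1\Gamma\Big)\\
&\ge\frac1{16NM}\Big(\frac1{16N^2J}-\frac1\Gamma\Big).
\end{aligned}$$
The third line uses Cauchy–Schwarz, and the fourth uses Jensen's inequality. Since $J=12md$ and $\Gamma$ is superpolynomial, this proves (1).

Now suppose that the model is efficient and that $L_{\rm rev}=O(\ln d)$ along an infinite sequence of dimensions. Given a uniform $S$, a circuit can draw $Z$ as in Algorithm 1, run the $j$-th round trip, and decode. The index $j$ and the numbers $\mathbb EV_i$ are hardwired. The right side of (1) is inverse polynomial, and we sample with TV error at most half of it. The circuit then finds a second preimage with inverse-polynomial probability, contradicting Lemma B.2. Hence $L_{\rm rev}=\omega(\ln d)$. $\square$

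### F.3 Proof of Corollary 4.2

**Part 1.** For the OU process, $Q_t=(\tau^2+e^{2t}-1)^{-1}I$. So Lemma 3.2(a) applies on $[0,1]$ when $h\le\tau^4/15$. The Hessian identity in Appendix E shows that all the scores $\nabla\ln p_t$ are $\Lambda$-Lipschitz with $\Lambda=\mathrm{poly}(d)$.

Use the exponential-integrator DDPM steps as reverse kernels. This model is efficient. The Girsanov analysis of S. Chen et al. (2023) and H. Chen et al. (2023) bounds the KL divergence between the true and learned reverse paths by
$$O\Big(\sum_jh\,\mathbb E_{p_{t_j}}\|\hat g_{t_j}-\nabla\ln p_{t_j}\|^2+\Lambda^2(dh+m_0h^2)\Big).$$
By data processing, this also bounds $L_{\rm rev}$. The second term is $o(1)$ for a sufficiently small inverse polynomial $h$, so Theorem 4.1 gives the claim.

**Part 2.** On $\mathcal G$, the midpoint of the cell $Y_1$ also decodes to $S$, because $l\le\tau$. Appendix F.2 therefore applies unchanged to the path $(Y_1,\dots,Y_N)$, with the term $j=1$ omitted from $L_{\rm rev}$.

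Use the transition kernels of the learned reverse chain. Its rates are polynomially bounded, so uniformization simulates it efficiently. The score entropy equals the KL divergence between the true and learned continuous-time reverse paths with a common start. By data processing, it is at least the sum of the remaining terms of $L_{\rm rev}$, which is $\omega(\ln d)$. $\square$
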